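# Optimal uncertainty quantification for variable selection under arbitrary Gaussian correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study confidence balls, in the Hamming distance, for the set of non-zero coordinates of a normal mean vector. One $n$-dimensional vector is observed. The noise has unit variances and an arbitrary unknown correlation matrix, and the non-zero means exceed a known level $a\ge1$ in absolute value. The level may be a constant, far below what consistent selection requires. We construct a ball that has the prescribed coverage for all such signals and all correlation matrices. If at most half of the coordinates are active, its expected radius is at most of order $R_*+D$. Here $R_*$ is the Hamming risk of the oracle threshold, and $D$ measures the correlation actually present, with $D\asymp\sqrt n$ under weak dependence. For sparse signals with large non-zero entries, the factor in front of $R_*$ is $1+o(1)$. Both terms are necessary in the minimax sense. For $a\to\infty$ with $a^2\le(4-\varepsilon)\log(n/D)$, the optimal second term at level $1-\alpha$ is $D\exp\{-(a-z_\alpha)^2/4\}$, up to an arbitrarily small change of the normal quantile $z_\alpha$. This locates the *deceptiveness* phase transition. If only the marginals of the noise are known to be normal and $a$ is fixed, the radius must be of order $n$.

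## 1. Introduction

A variable selection method returns a list of variables, and its user would like to know how many mistakes the list contains, counting omissions as well as false inclusions. Risk bounds do not answer this question, because they depend on the number and the size of the unknown signals. The answer has to be computed from the data.

Association studies in genomics illustrate the two main obstacles. The test statistics are approximately normal, but their correlations are poorly known. Besides, a few clearly visible effects may be accompanied by many faint ones, so a strong signal condition cannot be taken for granted. We determine how accurately the number of mistakes can be bounded in this situation.

### 1.1. The model and the problem

We observe one vector $X\sim\mathbb P_{\theta,\Sigma}$,
$$
X_i=\theta_i+\xi_i,\quad i\in[n]=\{1,\dots,n\},\qquad \xi\sim \mathrm N(0,\Sigma).\tag{1}
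$$
The noise intensity is known and is scaled to one. Thus $\Sigma$ belongs to the set $\mathcal C$ of all correlation matrices, singular ones included, and nothing else is known about it.

The *active set* is $S=S(\theta)=\{i:\theta_i\neq0\}$. We write $\eta_I\in\{0,1\}^n$ for the indicator vector of $I\subseteq[n]$, and $B(\hat\eta,\hat r)=\{\eta:|\eta-\hat\eta|\le\hat r\}$ for a Hamming ball with data dependent center and radius. Let
$$
\Theta(a)=\{\theta\in\mathbb R^n:\ |\theta_i|\ge a\text{ for all }i\in S(\theta)\}.
$$
Fix $\alpha\in(0,1/4]$ and $a\ge 1$. A ball is called *honest* if
$$
\sup_{\theta\in\Theta(a)}\ \sup_{\Sigma\in\mathcal C}\ \mathbb P_{\theta,\Sigma}\big(\eta_S\notin B(\hat\eta,\hat r)\big)\le\alpha.\tag{2}
$$
Some floor $a$ is needed, since otherwise a random half of the zero coordinates could be made active with no visible change in the law of $X$. But $a$ may be a constant, whereas consistent selection of $s$ signals requires magnitudes of at least about $\sqrt{2\log(n/s)}$. No sparsity is assumed in (2). The problem is to make $\hat r$ as small as the true pair $(\theta,\Sigma)$ permits.

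### 1.2. Variable selection and its uncertainty in the literature

For independent noise, the minimax Hamming risk and the sharp multiple testing boundary are known; see [17], [6] and [1]. Confidence balls for the active set were introduced by Belitser and Nurushev [4], whose paper is our starting point. They allow a generalized active set and any noise such that
$$
\mathbb P\Big(\sum_{i\in I}\xi_i^2\ge C_\xi|I|+M\Big)\le H_\xi e^{-\alpha_\xi M},\qquad I\subseteq[n],\ M\ge0.\tag{A1}
$$
Their ball covers under a strong signal condition. Its radius has order $n(s/n)^{c}$, with an exponent $c$ that is fixed in advance and does not match the one in their lower bound. They observe that on their class there is no *deceptiveness*, that is, no conflict between coverage and optimal size. Such a conflict is familiar for Euclidean balls for $\theta$; see [19], [20] and [3].

Other work treats parts of the question. Post hoc methods [16], [5] bound the number of false positives. For independent noise, [7] gives lower confidence bounds for the proportion of signals, [9] tests and estimates the sparsity, and [21] constructs sparse confidence sets for $\theta$ under a minimal signal condition. A Hamming ball also needs an *upper* bound on the number of signals that were missed.

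### 1.3. Unknown correlation

Correlation can distort the histogram of the null statistics substantially. Efron [13] proposed to read this distortion off the central counts. Hermite expansions quantify it in terms of $\Sigma$; see [2] and [10], and [14] for an approach based on a known covariance matrix. Recently, [11] and [18] showed that the Benjamini–Hochberg procedure can exceed its level in model (1), and [22] studied FDR procedures for unrestricted $\Sigma$. These results concern false discoveries.

Bounds on missed signals rest on comparing the histogram with the null density. Their accuracy therefore depends on $\Sigma$, which cannot be estimated from one vector. We show that the one relevant functional of $\Sigma$ can nevertheless be bounded from above, with confidence and in the presence of an arbitrary signal.

### 1.4. The scope

Let $R_*$ be the Hamming risk of the best thresholding rule for the true $\theta$. For an even integer $q\ge2$, chosen by the user, put
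$$
D=D(\theta,\Sigma)=\Big(\sum_{i,j\notin S}\Sigma_{ij}^{\,q}\Big)^{1/2}.\tag{3}
$$
We have $D\lesssim\sqrt n$ if $\Sigma$ has bounded spectral norm. The same holds under long range dependence, $|\Sigma_{ij}|\lesssim|i-j|^{-\kappa}$ in some unknown ordering, once $q\kappa>1$.

Our results are as follows. All statements about size assume $|S|\le n/2$.

1. There is an honest ball with $\mathrm E\hat r\lesssim R_*+D$. For sparse signals with large non-zero entries, $\mathrm E\hat r\le(1+\varepsilon)R_*+C_\varepsilon D$.
2. For fixed $a$ and weakly dependent noise, the minimax radius has order $R_*+\sqrt n$. This order cannot be improved even by a statistician who knows that the noise is independent.
3. For growing $a$ with $a^2\le(4-\varepsilon)\log(n/D)$, the second term becomes $De^{-(a-z)^2/4}$. Every $z$ above the normal quantile $z_\alpha$ is attainable, and no $z<z_\alpha$ is. The confidence level thus enters the rate.
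4. Under (A1), even with exactly normal marginals, the radius must be at least of order $ne^{-a^2/2}$ whenever this quantity is large. So the results above have no analogue in the full noise class of [4].

### 1.5. Organization of the paper

Section 2 contains the notation and the construction, and Section 3 the main results. Lower bounds and the phase transition are discussed in Section 4. All proofs are in Section 5.

## 2. Preliminaries

### 2.1. Notation

Let $Z\sim\mathrm N(0,1)$ have density $\phi$ and distribution function $\Phi=1-\bar\Phi$. Define $z_\alpha$ by $\bar\Phi(z_\alpha)=\alpha$, and put $p(t)=2\bar\Phi(t)$, so that $p(t)\le e^{-t^2/2}$ for $t\ge0$. The Hermite polynomials $H_k$ are normalized by $\mathrm EH_k(Z)^2=k!$. For a function $f$, let
$$
\|f\|_b=\sup_{|\mu|\le b}\big(\mathrm Ef(\mu+Z)^2\big)^{1/2}.
$$
We set $0/0=0$ and drop the indices of $\mathbb P$ and $\mathrm E$ when they are clear.

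Write $s=|S|$ and $n_0=n-s$. For $t\in[0,\infty]$, the selector $\hat I_t=\{i:|X_i|\ge t\}$ has
$$
V(t)=|\hat I_t\setminus S|\ \text{ false positives},\qquad N(t)=|S\setminus\hat I_t|\ \text{ false negatives}.
$$
Its Hamming loss is
$$
L(t)=V(t)+N(t)=s-|\hat I_t|+2V(t).\tag{4}
$$
With $\nu(t)=\mathrm EN(t)$, the *oracle risk* is
$$
R_*=R_*(\theta)=\min_{t\in[0,\infty]}\{n_0p(t)+\nu(t)\}=\mathrm EL(t_*),
$$
where $t_*$ is a minimizer. Neither $R_*$ nor $t_*$ depends on $\Sigma$.

### 2.2. Bounding the dependence from the data

Suppose for a moment that $\theta=0$. Then $Q=\sum_iH_q(X_i)$ has second moment $q!D^2$. A polynomial in normal variables is rarely much smaller than its $L^2$ norm, whatever the correlations are [8]. Hence a multiple of $|Q|$ is an upper confidence bound for $D$.

This remains true when signals are present, but large signals make $Q$ uselessly large. We therefore keep only the observations in a central window. The truncated statistic is no longer a polynomial, and signals that fall into the window might cancel the contribution of the noise. A second statistic, which counts the observations in the outer part of the window, protects against this.

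Let $w\ge2$ be a constant and put
$$
T=3w,\qquad \chi(x)=1\{|x|<T\},\qquad e_u(x)=1\{|x|\ge u\}.
$$
For $f$ with $\|f\|_0<\infty$, let $P_f$ be the polynomial of degree less than $q$ such that
$$
f^\circ=f-P_f\chi
$$
is orthogonal in $L^2(\phi)$ to all polynomials of degree less than $q$. The Gram matrix $(\mathrm EZ^{j+k}\chi(Z))_{0\le j,k<q}$ is positive definite and increases with $T$. So $P_f$ exists, is unique and is linear in $f$, and
$$
\sup_x|P_f(x)\chi(x)|\le C_qw^q\|f\|_0,\tag{5}
$$
where $C_q$ denotes constants depending only on $q$. Define
$$
h_1=(e_w-e_T)^\circ,\quad h_2=(H_q\chi)^\circ,\quad A_k=\sum_{i=1}^nh_k(X_i),\quad \hat D=C_0(|A_1|+|A_2|).\tag{6}
$$
Both $h_1$ and $h_2$ are bounded and vanish outside $(-T,T)$.

### 2.3. The confidence ball

By (4), it suffices to bound $V(t)$ and $s$ from above. With $\gamma=1/(4q)$, let
$$
\bar V(t)=np(t)+C_1(\hat D^2/n)^{\gamma}(np(t))^{1-\gamma}.\tag{7}
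$$

The statistic $\hat s(u)=\sum_ie_u^\circ(X_i)$ estimates $s-N(u)$, the number of signals observed beyond $u$. We bound the remaining $N(u)$ signals by a multiple of the number observed between $u$ and $u+2w$. Fix $z>z_\alpha$ and put
$$
\mathcal U=\{0,(a-z)_+\}\cup\{j\in\mathbb N:j\le a-w\},\qquad\psi(u)=(1+u)e^{-u^2/4},
$$
$$
\bar s=\min_{u\in\mathcal U}\big\{(w+1)\hat s(u)-w\hat s(u+2w)+C_2\hat D\psi(u)\big\}.\tag{8}
$$

Let $\hat t$ minimize $\bar L(t)=\bar s-|\hat I_t|+2\bar V(t)$ over $[0,\infty]$. Since $\bar V$ decreases, the minimum is attained in $\{|X_1|,\dots,|X_n|,\infty\}$. The center and the radius of our ball are
$$
\hat\eta=\eta_{\hat I_{\hat t}},\qquad\hat r=\bar L(\hat t)_+.\tag{9}
$$
The constants $w,C_0,C_1,C_2$ are fixed in the proofs and depend only on $(\alpha,z,q)$. Unless stated otherwise, so do the generic constants $C,c>0$. A constant $C_\varepsilon$ may depend on $\varepsilon$ as well.

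## 3. Main results

### 3.1. Control of the dependence

The first theorem needs no condition on the signal.

**Theorem 1.** *For every $\delta\in(0,1)$ and every $w\ge w_0(q,\delta)$ there are constants $C_0,C$, depending only on $(q,\delta,w)$, such that for all $n$, $\theta\in\mathbb R^n$ and $\Sigma\in\mathcal C$,*
$$
\mathbb P\Big(D+\sum_{i:|X_i|<T}(\theta_i^q\wedge1)\le\hat D\Big)\ge1-\delta,\qquad \mathrm E\hat D\le C\big(D+\nu(T)\big).
$$

For $\theta\in\Theta(1)$ the sum equals $N(T)$. Then $\hat D$ is an upper confidence bound for $D+N(T)$, and the two have expectations of the same order. In words, correlation and weak signals are unlikely to conceal each other in the center of the histogram.

### 3.2. Bounds on the errors of both types

**Theorem 2.** *The constants in (6)–(8) can be chosen so that, for all $n$, $a\ge1$, $\theta\in\Theta(a)$ and $\Sigma\in\mathcal C$,*
$$
\mathbb P\big(s\le\bar s\ \text{ and }\ V(t)\le\bar V(t)\text{ for all }t\big)\ge1-\alpha.
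$$

For $I\subseteq[n]$ put $\bar V[I]=\min_t\{|I\setminus\hat I_t|+\bar V(t)\}$, as in the interpolation method of [5]. Since $|I\setminus S|\le|I\setminus\hat I_t|+V(t)$ and $|S\setminus I|=s-|I|+|I\setminus S|$, we obtain the following.

**Corollary 1.** *On the event of Theorem 2, simultaneously for all $I\subseteq[n]$,*
$$
|I\setminus S|\le\bar V[I],\qquad|S\setminus I|\le\bar s-|I|+\bar V[I].
$$

Thus any selector or multiple testing procedure, including that of [4], can be supplied with honest bounds on its false discoveries and its non-discoveries.

### 3.3. Coverage and size of the ball

**Theorem 3.** *The ball (9) is honest in the sense of (2). Let $\theta\in\Theta(a)$ with $s\le n/2$, let $\Sigma\in\mathcal C$ and $\varepsilon\in(0,1)$, and put $v=a\wedge t_*$.*

*(i) We have*
$$
\mathrm E\hat r\le CR_*+CDe^{-v^2/4+Cv}.
$$
*In particular, $\mathrm E\hat r\le C(R_*+D)$.*

*(ii) There is $C_\varepsilon$ such that, if also $s\le n/C_\varepsilon$ and $\theta\in\Theta(C_\varepsilon)$, then*
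$$
\mathrm E\big(\hat r-L(t_*)\big)_+\le\varepsilon R_*+C_\varepsilon De^{-v^2/4+C_\varepsilon v}.
$$
*In particular, $\mathrm E\hat r\le(1+\varepsilon)R_*+C'_\varepsilon D$.*

*(iii) If $D\le ne^{-(1+\varepsilon)a^2/4}$, then*
$$
\mathrm E\hat r\le C_\varepsilon\big(R_*+Dae^{-(a-z)^2/4}\big).
$$

The ball does not depend on $\varepsilon$, the sparsity, the actual signal strength or $\Sigma$. Suppose that $s=o(n)$, $\min_{i\in S}|\theta_i|\to\infty$ and $D=o(R_*)$. Then (ii) says that the *guaranteed* number of mistakes exceeds the number actually made by the oracle by only $o_{\mathbb P}(R_*)$.

**Remark 1.** For $0<a<1$, replace $\hat D$ by $a^{-q}\hat D$. The proofs of Theorems 2 and 3 go through, with constants that also depend on $a$.

**Remark 2.** A larger $q$ decreases $D$ and increases the constants. One may build a ball with $\alpha2^{-q/2}$ in place of $\alpha$ for each even $q\le2n$ and keep the smallest. This ball is honest and satisfies (i) and (ii) for all these $q$ at once.

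## 4. Discussion: optimality and phase transition

### 4.1. Lower bounds

Let $\Pi_\theta$ be the prior under which the coordinates of $\vartheta$ are drawn independently and uniformly from the list $\pm\theta_1,\dots,\pm\theta_n$.

For an integer $m\le n_0$, let $\Sigma^{(m)}$ be the following correlation matrix. The inactive coordinates contain $\lfloor n_0/m\rfloor$ disjoint blocks of size $m$, and the noise is constant on each block. The blocks and the remaining coordinates are independent. Then $\Sigma^{(1)}=\mathrm{Id}$, and $D\asymp\sqrt{nm}$ if $s\le n/2$.

**Theorem 4.** *Let $a\ge1$ and $\theta\in\Theta(a)$ with $s\le n/2$. Let $B(\check\eta,\check r)$ be any confidence ball.*

*(i) Suppose that the ball has coverage $1-\alpha$ on $\Theta(a)$ for $\Sigma=\mathrm{Id}$. Then, for $\varepsilon\in(0,1)$,*
$$
\int\mathbb P_{\vartheta,\mathrm{Id}}\big(\check r\le(1-\varepsilon)R_*(\theta)\big)\,\Pi_\theta(d\vartheta)\le\alpha+e^{-\varepsilon^2R_*(\theta)/2}.
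$$
*Moreover, $\mathrm E_{\theta,\mathrm{Id}}\check r\ge c\sqrt n\,e^{-a^2/2}$ if $n\ge Ce^{a^2}$.*

*(ii) Suppose that the ball satisfies (2), and let $0\le z'<z_\alpha$. If $n/m\ge Cae^{(a-z')^2/2}$, then*
$$
\mathrm E_{\theta,\Sigma^{(m)}}\check r\ge c\sqrt{nm/a}\;e^{-(a-z')^2/4}.
$$

*(iii) Suppose that the ball has coverage $1-\alpha$ on $\Theta(a)$ for every noise law that has $\mathrm N(0,1)$ marginals and satisfies (A1) with $(C_\xi,H_\xi,\alpha_\xi)=(5,1,1/4)$. If $n\ge Ce^{a^2/2}$, then*
$$
\mathrm E_{\theta,\mathrm{Id}}\check r\ge cne^{-a^2/2}.
$$

*Here $c$ and $C$ depend only on $\alpha$ and, in (ii), on $z'$.*

The first bound shows that the factor one in front of $R_*$ cannot be lowered with probability tending to one, even if the distribution of the signal magnitudes is known. The other bounds hold at each individual $\theta$, however strong its active coordinates are.

The alternative behind (ii) is a group of highly correlated signals of height $a$. With probability $\bar\Phi(z')>\alpha$, their common noise moves them to about $a-z'$ or below. There they form a narrow cluster, which is lost in the fluctuations of the null counts.

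### 4.2. Phase transition

In this subsection $s$ denotes an upper bound on the sparsity. For $b\ge a$ let
$$
\Theta_s(b)=\{\theta\in\Theta(b):|S(\theta)|\le s\},\qquad \mathcal C_m=\Big\{\Sigma\in\mathcal C:\sum_{i,j}\Sigma_{ij}^q\le nm\Big\}.
$$
Put $R_{s,b}=\sup_{\theta\in\Theta_s(b)}R_*(\theta)$, and define the minimax radius
$$
r^*=\inf\ \sup_{\theta\in\Theta_s(b),\,\Sigma\in\mathcal C_m}\mathrm E_{\theta,\Sigma}\check r,
$$
where the infimum is over all balls satisfying (2).

**Corollary 2.** *Fix $\varepsilon\in(0,1)$ and $0\le z_1<z_\alpha<z_2$. Let $2\le s\le n/2$, $b\ge a\ge1$ and $a^2\le(2-\varepsilon)\log(n/m)$. If $n/m$ is sufficiently large, then*
$$
c\big(R_{s,b}+\sqrt{nm}\,e^{-(a-z_1)^2/4}\big)\le r^*\le C\big(R_{s,b}+\sqrt{nm}\,e^{-(a-z_2)^2/4}\big).
$$
*The constants depend only on $(\alpha,q,\varepsilon,z_1,z_2)$. The upper bound is attained by the ball (9), which does not use $(s,b,m)$.*

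For fixed $a$ this gives $r^*\asymp R_{s,b}+\sqrt{nm}$. In independent noise, an honest radius of the order of the oracle risk therefore exists if and only if that risk is at least of order $\sqrt n$.

Now let
$$
s=\lfloor n^{1-\beta}\rfloor,\quad m=\lfloor n^d\rfloor,\quad a^2=2\rho_a\log n,\quad b^2=2\rho_b\log n,
$$
with $\beta\in(0,1)$, $d\ge0$, $0<\rho_a<1-d$ and $\rho_b\ge\rho_a$. Normal tail bounds in (15) below give $R_{s,b}=n^{\Lambda+o(1)}$, with the usual Hamming exponent (cf. [17])
$$
\Lambda=1-\beta\ \text{ if }\rho_b\le\beta,\qquad\Lambda=1-\frac{(\rho_b+\beta)^2}{4\rho_b}\ \text{ if }\rho_b>\beta.
$$
Corollary 2 becomes
$$
r^*=n^{\max\{\Lambda,\ (1+d-\rho_a)/2\}+o(1)}.
$$
On the polynomial scale, deceptiveness occurs exactly when $\Lambda<(1+d-\rho_a)/2$.

If $d=0$ and $\rho_b=\rho_a>\beta$, then $\Lambda\ge1-\rho_a$ and there is no deceptiveness. This agrees with the observation of [4], where coverage and size are required on the same class. Deceptiveness appears when the signals are sufficiently stronger than the assumed floor. For example, take $d=0$, $\beta=\rho_a=1/2$ and $\rho_b=3$. Then $\Lambda<0$, so the active set can be recovered exactly with probability tending to one. Yet every honest ball has expected radius at least $n^{1/4+o(1)}$.

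**Remark 3.** The constants produced by the proofs are large, and we have not calibrated them for practical use. Optimality in $\Sigma$ is proved over the classes $\mathcal C_m$ and at the matrices $\Sigma^{(m)}$, not at each matrix. We do not know whether the factor $1+\varepsilon$ in Theorem 3(ii) is attainable for signals of bounded magnitude.

## 5. Proofs of the theorems

We use the Carbery–Wright inequality [8, Theorem 8]. If $Q$ is a non-zero polynomial of degree at most $q$ in a standard normal vector of any dimension, then
$$
\mathbb P\big(|Q|\le x(\mathrm EQ^2)^{1/2}\big)\le Cqx^{1/q},\qquad x>0,\tag{10}
$$
with an absolute constant $C$. We also need three lemmas.

**Lemma 1.** *Let $J\subseteq\{i:|\theta_i|\le b\}$ and $W_J^2=\sum_{i,j\in J}(\Sigma_{ij}^q+\theta_i^q\theta_j^q)$. Let $h$ have polynomial growth and be orthogonal in $L^2(\phi)$ to all polynomials of degree less than $q$. Then*
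$$
\mathrm E\Big(\sum_{i\in J}h(X_i)\Big)^2\le C_q\|h\|_b^2W_J^2,\qquad\mathrm E\Big(\sum_{i\in J}H_q(X_i)\Big)^2\ge W_J^2.
$$

*Proof.* Let $g(\mu)=\mathrm Eh(\mu+Z)$, so that $g^{(k)}(\mu)=\mathrm Eh(\mu+Z)H_k(Z)$. By Mehler's formula,
$$
\mathrm Eh(X_i)h(X_j)=\sum_{k\ge0}g^{(k)}(\theta_i)g^{(k)}(\theta_j)\Sigma_{ij}^k/k!.
$$
The terms with $k\ge q$ contribute at most $\Sigma_{ij}^q\|h\|_b^2$, by the Cauchy–Schwarz inequality and Parseval's identity.

For $k<q$ we have $g^{(k)}(0)=0$, and $|g^{(q)}|\le\sqrt{q!}\,\|h\|_b$ on $[-b,b]$. Taylor's formula gives $|g^{(k)}(\theta_i)|\le\sqrt{q!}\,\|h\|_b|\theta_i|^{q-k}$. Since $|\theta_i\theta_j|^{q-k}|\Sigma_{ij}|^k\le\theta_i^q\theta_j^q+\Sigma_{ij}^q$, the first claim follows.

For $h=H_q$ we have $g(\mu)=\mu^q$. After summation over $i,j\in J$, the term of each order $k$ is non-negative, because entrywise powers of $\Sigma$ are positive semidefinite. The orders $k=0$ and $k=q$ give the second claim. ∎

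The next lemma says that, for any correlation, signals observed far below their means are usually accompanied by others observed somewhat higher. Its proof conditions on the residual of one coordinate, a device also used in [15].

**Lemma 2.** *Let $J\subseteq\{i:|\theta_i|\ge b\}$ and $N_J(u)=|\{i\in J:|X_i|<u\}|$. For $u,\lambda>0$ put $\kappa=\Phi(u-b)/\Phi(u+\lambda-b)$. Then*
$$
\mathrm E\frac{N_J(u)}{N_J(u+2\lambda)}\le\kappa,\qquad\mathrm EN_J(u)\le\kappa\,\mathrm EN_J(u+\lambda),\qquad\kappa\le e^{-\lambda(b-u)+\lambda^2/2}.
$$

*Proof.* Fix $i\in J$. Replacing $X$ by $-X$ if necessary, assume $\theta_i\ge b$. The vector $Y=X-\Sigma_{\cdot i}X_i$ is independent of $X_i$. Put $X(x)=Y+\Sigma_{\cdot i}x$, so that $X=X(X_i)$.

By log-concavity of $\Phi$, the ratio $\Phi(\cdot)/\Phi(\cdot+\lambda)$ is increasing. Hence
$$
\kappa_i=\Phi(u-\theta_i)/\Phi(u+\lambda-\theta_i)\le\kappa.
$$
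For $x<u$ define $y=y(x)$ by $\Phi(x-\theta_i)=\kappa_i\Phi(y-\theta_i)$. Then $y\ge x$ because $\kappa_i\le1$, and $y\le x+\lambda$ by the same monotonicity.

Consequently $|x|<u$ implies $|y|<u+\lambda$. Also, $X(x)$ and $X(y)$ differ by at most $\lambda$ in each coordinate. So $N_J(u+2\lambda)$ evaluated at $X(x)$ is at least $N_J(u+\lambda)$ evaluated at $X(y)$. Condition on $Y$ and substitute $\phi(x-\theta_i)\,dx=\kappa_i\phi(y-\theta_i)\,dy$ to get
$$
\mathrm E\frac{1\{|X_i|<u\}}{N_J(u+2\lambda)}\le\kappa\,\mathrm E\frac{1\{|X_i|<u+\lambda\}}{N_J(u+\lambda)}.
$$
Summing over $i\in J$ proves the first claim. The same argument without denominators proves the second. For the third, integrate $\phi(x)=\phi(x+\lambda)e^{\lambda x+\lambda^2/2}$ over $x\le u-b$. ∎

**Lemma 3.** *Let $(B_k,Y_k)$, $k\in[K]$, be i.i.d. with $\mathbb P(B_k=j,\,Y_k\in dy)=f_j(y)\,dy$ for $j=0,1$. Put $\varrho=K\int f_0\wedge f_1$. Let $\hat B\in\{0,1\}^K$ be a function of $(Y_k)_{k\in[K]}$ and of a random element independent of all the pairs. Then*
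$$
\mathbb P\big(|\hat B-B|\le(1-\varepsilon)\varrho\big)\le e^{-\varepsilon^2\varrho/2},\qquad\varepsilon\in(0,1).
$$

*Proof.* Given all the $Y_k$ and the extra element, the events $\{\hat B_k\ne B_k\}$ are independent. Their probabilities are at least $(f_0\wedge f_1)(Y_k)/(f_0+f_1)(Y_k)$. So $|\hat B-B|$ stochastically dominates a $\mathrm{Bin}(K,\varrho/K)$ variable, and Chernoff's bound applies. ∎

### Proof of Theorem 1

Until the last step, the constants depend on $(q,\delta)$ but not on $w$.

*The test functions.* Let $f_1=e_w-e_T$ and $f_2=H_qe_T$. Then $h_1=f_1^\circ$. Since $H_q^\circ=H_q$, we also have $h_2=H_q-f_2^\circ=(H_q+P_{f_2})\chi$. Normal tail bounds give
$$
\|f_1\|_1^2\le e^{-(w-1)^2/2},\qquad\|f_2\|_{2w}^2\le C_qw^{2q}e^{-w^2/2}.
$$
By (5), with $\epsilon=C_qe^{-w^2/5}$,
$$
\|h_1\|_1\le\epsilon,\qquad h_1\ge f_1-\epsilon\chi,\qquad\|h_2-H_q\|_{2w}\le\epsilon,\qquad|h_2|\le C_qw^q\chi.\tag{11}
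$$

*Four events.* Put
$$
J=\{i:|\theta_i|\le2w\},\quad J'=\{i:|\theta_i|\le1\},\quad W=W_J,\quad N'=N_{[n]\setminus J},\quad Q=\sum_{i\in J}H_q(X_i).
$$
For suitable $c,C$ and large $w$, each of the following inequalities fails with probability at most $\delta/4$:
$$
|Q|\ge cW,\qquad\Big|\sum_{i\in J}(h_2-H_q)(X_i)\Big|\le C\epsilon W,
$$
$$
\Big|\sum_{i\in J'}h_1(X_i)\Big|\le C\epsilon W,\qquad N'(w)\le\tfrac12N'(T).
$$
The first follows from (10) and Lemma 1, and is trivial if $J$ is empty. The second and third follow from Lemma 1, (11), $W_{J'}\le W$ and Markov's inequality. The fourth fails with probability at most $2e^{-w^2/2}$, by Lemma 2 with $b=2w$ and $u=\lambda=w$. Assume from now on that all four hold.

*Conclusion.* Split $A_1$ over $J'$, $J\setminus J'$ and $[n]\setminus J$. Note that $|J\setminus J'|\le\sum_{i\in J}\theta_i^q\le W$. For $w$ so large that $\epsilon\le1/4$, (11) gives
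$$
A_1\ge-C\epsilon W-\epsilon W+N'(T)-N'(w)-\epsilon N'(T)\ge\tfrac14N'(T)-C\epsilon W.
$$
Splitting $A_2$ over $J$ and its complement, we then get
$$
cW\le|Q|\le|A_2|+C\epsilon W+Cw^qN'(T)\le|A_2|+Cw^q|A_1|+Cw^q\epsilon W.
$$
Since $w^q\epsilon\to0$ as $w\to\infty$, the last term is at most $cW/2$ for $w\ge w_0(q,\delta)$. The two displays then give $2W+N'(T)\le C_0(|A_1|+|A_2|)$ for some $C_0=C_0(q,\delta,w)$. The first claim follows, because
$$
D\le W,\qquad\sum_{i:|X_i|<T}(\theta_i^q\wedge1)\le W+N'(T).
$$

For the second claim, apply Lemma 1 to the inactive coordinates with $b=0$. This gives $\mathrm E|A_k|\le C_q\|h_k\|_0D+\nu(T)\sup|h_k|$. ∎

### Proof of Theorem 2

Let $\delta=(\alpha-\bar\Phi(z))/4$. Fix $w\ge w_0(q,\delta)$ so large that
$$
\Big(1+\frac1w\Big)\Big(\frac{\bar\Phi(z)}{\Phi(w-z)}+2e^{-w^2/2}\Big)\le\bar\Phi(z)+\delta,
$$
and take $C_0$ from Theorem 1. Then $D+N(T)\le\hat D$ except with probability $\delta$.

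*False positives.* We may assume $n_0\ge1$. Put $m=D^2/n\in(0,n]$. We separate the low order Hermite terms of $V(t)$ from the rest, as is also done in [23].

The coefficients $c_k=\mathrm Ee_t(Z)H_k(Z)/\sqrt{k!}$ satisfy $\sum_kc_k^2=p(t)$. Hölder's inequality gives
$$
c_k^2\le C_qp(t)^{2-1/q}\quad(k<q),\qquad\sum_{i,j\notin S}|\Sigma_{ij}|\le n^{2-1/q}m^{1/q}.
$$
Therefore
$$
\operatorname{Var}V(t)=\sum_{k\ge1}c_k^2\sum_{i,j\notin S}\Sigma_{ij}^k\le Cm^{4\gamma}(np(t))^{2-4\gamma}+mnp(t).\tag{12}
$$

For $x>0$ let $U(x)=V(t)/m$, where $t$ solves $np(t)=(mx)\wedge n$. The process $U$ is non-decreasing and $\mathrm EU(x)\le x$. By (12), $\operatorname{Var}U(x)\le Cx^{2-4\gamma}$ for $x\ge1$. Apply Chebyshev's inequality at $x_j=j^{1/\gamma}$, $j\ge1$, and Markov's inequality at $y_j=2^{-j}$, $j\ge0$:
$$
\mathbb P\big(U(x_j)>x_j+Mx_j^{1-\gamma}\big)\le\frac C{M^2j^2},\qquad\mathbb P\big(U(y_j)>My_j^{1-\gamma}\big)\le\frac{2^{-j\gamma}}M.
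$$
For a large constant $M$ these probabilities sum to at most $\delta$. Outside these events, monotonicity and $x_{j+1}-x_j\le Cx_j^{1-\gamma}$ give $U(x)\le x+C_1x^{1-\gamma}$ for all $x>0$, with a suitable $C_1$. Together with $D\le\hat D$, this yields $V(t)\le\bar V(t)$ for all $t$.

*The number of signals.* We have $\hat s(u)=s-N(u)+\zeta(u)$, where
$$
\zeta(u)=\sum_{i\notin S}e_u^\circ(X_i)-\sum_{i\in S}(P_{e_u}\chi)(X_i).
$$
Recall that $\|e_u\|_0\le e^{-u^2/4}$. By (5) and Lemma 1, the first sum has $L^2$ norm at most $CDe^{-u^2/4}$. By (5), the second is at most $CN(T)e^{-u^2/4}$ in absolute value. The expression minimized in (8) equals
$$
s+\big[wN(u+2w)-(w+1)N(u)\big]+\big[(w+1)\zeta(u)-w\zeta(u+2w)\big]+C_2\hat D\psi(u).\tag{13}
$$

Since $\sum_{u\in\mathcal U}(1+u)^{-2}\le3$, Chebyshev's inequality and a union bound give a constant $C_2$ with the following property. Except with probability $\delta$, the second bracket is at least $-C_2(D+N(T))\psi(u)$ for all $u\in\mathcal U$.

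The first bracket is non-negative for $u=0$. For $u>0$, Lemma 2 and Markov's inequality show that it is negative with probability at most
$$
\Big(1+\frac1w\Big)\frac{\Phi(u-a)}{\Phi(u+w-a)}.
$$
At $u=a-z$ the ratio equals $\bar\Phi(z)/\Phi(w-z)$. Its sum over the integers $1\le u\le a-w$ is at most $\sum_{l\ge0}e^{-w^2/2-wl}\le2e^{-w^2/2}$. By the choice of $w$, all first brackets are non-negative except with probability $\bar\Phi(z)+\delta$.

Outside all the exceptional events, (13) is at least $s$ for every $u\in\mathcal U$. Their total probability is at most $\bar\Phi(z)+4\delta=\alpha$. ∎

### Proof of Theorem 3

On the event of Theorem 2, identity (4) gives $L(\hat t)\le\bar L(\hat t)\le\hat r$. This proves honesty.

*A general size bound.* Put $\bar D=D+\nu(T)$, so that $\mathrm E\hat D\le C\bar D$. For any fixed $t$, the definition of $\hat t$ gives
$$
(\hat r-L(t))_+\le(\bar s-s)_++2\big(\bar V(t)-V(t)\big)_+.
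$$
By (13) and the bounds on $\zeta$, for every $u\in\mathcal U$,
$$
\mathrm E(\bar s-s)_+\le w\nu(u+2w)+C\bar D\psi(u).
$$
With $p=p(t)$, we have
$$
\bar V(t)-V(t)=sp+(n_0p-V(t))+C_1(\hat D\sqrt p)^{2\gamma}(np)^{1-2\gamma},
$$
and (12) gives $\mathrm E|V(t)-n_0p|\le C(D\sqrt p)^{4\gamma}(np)^{1-4\gamma}+D\sqrt p$. Apply Young's inequality to both products, take $t=t_*$, and use $np(t_*)\le2R_*$. For all $\varepsilon\in(0,1]$ and $u\in\mathcal U$ we obtain
$$
\mathrm E(\hat r-L(t_*))_+\le\Big(\frac{4s}n+\varepsilon\Big)R_*+C_\varepsilon\bar De^{-t_*^2/4}+w\nu(u+2w)+C\bar D\psi(u).\tag{14}
$$

Choose $\lambda>0$ with $we^{-\lambda^2/2}=\varepsilon$, and take $u=\lfloor(v-2w-\lambda)_+\rfloor\in\mathcal U$. Since $0\le v-u\le2w+\lambda+1$, we have $\psi(u)\le e^{-v^2/4+C_\varepsilon v}$, which is bounded in $v$.

If $u=0$, then $\nu(u+2w)\le\nu(T)$. If $u\ge1$, then $u+2w+\lambda\le v\le a$, and Lemma 2 gives $w\nu(u+2w)\le\varepsilon\nu(v)\le\varepsilon R_*$. In both cases,
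$$
\mathrm E(\hat r-L(t_*))_+\le\Big(\frac{4s}n+2\varepsilon\Big)R_*+C_\varepsilon\nu(T)+C_\varepsilon De^{-v^2/4+C_\varepsilon v}.\tag{14'}
$$

*(i)* If $t_*\ge T$, then $\nu(T)\le R_*$. Otherwise $R_*\ge np(T)/2\ge c\nu(T)$. So always $\nu(T)\le CR_*$, and (14') with $\varepsilon=1$ proves the claim.

*(ii)* Choose $\mu>0$ with $C_\varepsilon e^{-\mu^2/2}\le\varepsilon$, where $C_\varepsilon$ is the constant in (14'). Suppose that $\theta\in\Theta(T+\mu)$, $4s\le\varepsilon n$ and $s\le n_0p(T+\mu)$. Comparison with $t=\infty$ gives $n_0p(t_*)\le R_*\le s$, so $t_*\ge T+\mu$. By Lemma 2,
$$
\nu(T)\le e^{-\mu^2/2}\nu(T+\mu)\le e^{-\mu^2/2}R_*.
$$
The first two terms of (14') therefore sum to at most $4\varepsilon R_*$. It remains to rename $\varepsilon$.

*(iii)* Suppose first that $t_*\ge a+2w$. Use (14) with $\varepsilon=1$ and $u=(a-z)_+$. Then $\nu(u+2w)\le R_*$ and $e^{-t_*^2/4}\le\psi(u)\le Cae^{-(a-z)^2/4}$. Since $\nu(T)\le CR_*$ and $\psi$ is bounded, the claim follows.

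Otherwise $t_*\le v+2w$, so that $R_*\ge np(v+2w)/2\ge cne^{-v^2/2-Cv}$. Hence
$$
De^{-v^2/4+Cv}\le CR_*\frac Dn\,e^{v^2/4+C'v}\le CR_*e^{-\varepsilon a^2/4+C'a}\le C_\varepsilon R_*,
$$
and (i) completes the proof. ∎

### Proof of Theorem 4

*First claim of (i).* Apply Lemma 3 to the pairs $(1\{\vartheta_i\ne0\},X_i)$. Here
$$
f_0=\frac{n_0}n\phi,\qquad f_1(x)=\frac{\phi(x)}n\sum_{i\in S}e^{-\theta_i^2/2}\cosh(\theta_ix).
$$
The ratio $f_1/f_0$ is non-decreasing in $|x|$, so the Bayes rule is a threshold rule and $\varrho=R_*(\theta)$. If $\check r\le(1-\varepsilon)R_*$, then either the ball fails to cover or its center makes at most $(1-\varepsilon)R_*$ errors. The claim follows.

*(ii)* We use a sparse mixture, as in detection problems [12], but give the signals a common noise factor.

Put $\pi=\bar\Phi(z')-\bar\Phi(2a-z')$. For $a$ larger than some $a_0(\alpha,z')\ge z'$ we have $\pi\ge(\alpha+\bar\Phi(z'))/2$. For $1\le a\le a_0$ we may replace $z'$ by $0$, which only changes the constants in the claim, and then $\pi>0.47$. So we may assume that $z'\le a$ and $\alpha/\pi\le1-3c_0$ for a constant $c_0\in(0,1/3)$.

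Let
$$
K=\lfloor n_0/m\rfloor\ge\frac n{4m},\qquad G=8ae^{(a-z')^2/2},\qquad\omega=\frac{c_0}{\sqrt{KG}}\le\frac12,\qquad k=K\omega.
$$
By the assumption on $n/m$, with $C$ large enough, $k\ge2$ and $e^{-k/16}\le c_0$.

Put $\tau=1/a$. Draw independent $B_1,\dots,B_K\sim\mathrm{Bernoulli}(\omega)$ and $Z_0,\dots,Z_K\sim\mathrm N(0,1)$. Give all observations in the $j$-th block the value
$$
Y_j=Z_j\ \text{ if }B_j=0,\qquad Y_j=a+\sqrt{1-\tau^2}\,Z_0+\tau Z_j\ \text{ if }B_j=1.
$$
Generate the other coordinates independently, as under $\mathbb P_{\theta,\Sigma^{(m)}}$. Given $B$, this is model (1) with a mean in $\Theta(a)$ and a matrix in $\mathcal C$. So the overall non-coverage probability is at most $\alpha$.

Now condition on a value $Z_0\in[z'-2a,-z']$, an interval of probability $\pi$. The $Y_j$ are then i.i.d. with density $(1-\omega)\phi+\omega g$, where $g$ is the $\mathrm N(\mu,\tau^2)$ density and
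$$
|\mu|\le a-z'\sqrt{1-\tau^2}\le a\wedge(a-z'+1/a).
$$
In particular $\mu^2\le(a-z')^2+3$ and $\mu^2\tau^2\le1$. Hence
$$
\int\frac{g^2}\phi=\frac{\exp\{\mu^2/(2-\tau^2)\}}{\tau\sqrt{2-\tau^2}}\le ae^{\mu^2/2+1/2}\le G.
$$
The Kullback–Leibler divergence of the conditional law of $X$ from $\mathbb P_{\theta,\Sigma^{(m)}}$ is at most $K\omega^2G=c_0^2$. By Pinsker's inequality, the total variation distance is at most $c_0$.

The inequality $x\wedge y\ge y-y^2/(4x)$ gives
$$
K\int(1-\omega)\phi\wedge\omega g\ \ge\ k-\frac{c_0^2}{4(1-\omega)}\ \ge\ \frac k2.
$$
Estimate $B_j$ by the majority value of $\check\eta$ on block $j$. Each error costs at least $m/2$ in Hamming loss. By Lemma 3 with $\varepsilon=1/2$, the loss of $\check\eta$ exceeds $mk/8$ with conditional probability at least $1-e^{-k/16}\ge1-c_0$. Integrating over $Z_0$, we obtain
$$
\alpha\ge\pi\big[\mathbb P_{\theta,\Sigma^{(m)}}(\check r\le mk/8)-2c_0\big].
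$$
Thus $\check r>mk/8$ with probability at least $c_0$. Since $mk\ge(c_0/2)\sqrt{nm/G}$, part (ii) follows.

*Second claim of (i).* Repeat this argument with $m=1$, $\tau=1$, $\pi=1$ and $G=e^{a^2}$. All the alternatives now have independent noise.

*(iii)* Let
$$
\omega=\tfrac14e^{-a^2/2},\qquad g(x)=2\phi(x-a)1\{x\le a\}.
$$
Then $\omega g\le\phi/2$, so $f=(\phi-\omega g)/(1-\omega)$ is a density, and $f\le2\phi$. Draw independent $B_i\sim\mathrm{Bernoulli}(\omega)$ for $i\notin S$, and change $\theta_i$ to $aB_i$. Define
$$
g_i=\phi\ \text{ for }i\in S,\qquad g_i=f\ \text{ if }B_i=0,\qquad g_i=g(\cdot+a)\ \text{ if }B_i=1.
$$
Toss a fair coin. Given $B$, let the $\xi_i$ be independent with densities $g_i$ on heads and $2\phi-g_i$ on tails.

For each value of $B$, the resulting noise has $\mathrm N(0,1)$ marginals. All the conditional densities are at most $2\phi$, so
$$
\mathrm E\exp\Big(\sum_{i\in I}\xi_i^2/4\Big)\le(2\sqrt2)^{|I|}\le e^{5|I|/4}.
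$$
Hence (A1) holds with the stated constants, and the overall non-coverage probability is at most $\alpha$.

Given heads and averaged over $B$, the vector $X$ has exactly the law $\mathbb P_{\theta,\mathrm{Id}}$. Lemma 3 applies with $f_0=\phi-\omega g$, $f_1=\omega g$ and $\varrho=n_0\omega$. Therefore
$$
\mathbb P_{\theta,\mathrm{Id}}(\check r\le\varrho/2)\le2\alpha+e^{-\varrho/8}\le3/4
$$
as soon as $\varrho\ge12$. Since $\varrho\ge ne^{-a^2/2}/8$, the claim follows. ∎

### Proof of Corollary 2

On $\mathcal C_m$ we have $D/n\le\sqrt{m/n}\le e^{-(1+\varepsilon/2)a^2/4}$. The upper bound follows from Theorem 3(iii) with any $z\in(z_\alpha,z_2)$, since $ae^{-(a-z)^2/4}\le Ce^{-(a-z_2)^2/4}$.

We have $\Sigma^{(m)}\in\mathcal C_m$. For large $n/m$, Theorem 4(ii) applies with $z'\in(z_1,z_\alpha)$ and gives
$$
r^*\ge c\sqrt{nm}\,e^{-(a-z_1)^2/4}\ge c'.
$$
It remains to show that $r^*\ge cR_{s,b}$ when $R_{s,b}\ge60$.

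Let $\theta$ have $\lfloor s/2\rfloor$ entries equal to $b$ and all others zero. Comparing the risks at each threshold, we get
$$
R_*(\theta)\le R_{s,b}\le\min_t\{np(t)+s\mathbb P(|b+Z|<t)\}\le3R_*(\theta).\tag{15}
$$
By Markov's inequality, $\Pi_\theta(\Theta_s(b))\ge1/2$. By Theorem 4(i), the event $\{\vartheta\in\Theta_s(b),\ \check r>R_*(\theta)/2\}$ has probability at least $1/2-\alpha-e^{-20/8}>1/8$. Hence $r^*\ge R_*(\theta)/16\ge R_{s,b}/48$. ∎
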